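\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Example}[Theorem]{Example}

\title{A Short Proof of Event-Based Dominance\\ for the Dial-a-Ride Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planning the routes of a ridepooling fleet leads to the dial-a-ride problem (DARP), and exact methods for this problem rely on strong linear programming (LP) bounds. Gaul, Klamroth, Pfeiffer, Schulz, and Stiglmayr showed that the LP bound of their location-augmented-event-based formulation is never below that of the two-index location-based formulation, and is sometimes above it.

We give a short, self-contained proof of this theorem. The arcs on which a request is on board carry a unit flow from its pick-up to its delivery. These flows give the precedence constraints, and their weighted sum gives the load constraints in one line. The same weighted sum shows that the two bounds can differ by an arbitrarily large factor, even for one vehicle with two seats.
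\end{abstract}

\section{Introduction}
In the dial-a-ride problem (DARP), vehicles carry passengers between given locations at minimum total cost, subject to capacities, time windows, and limits on ride times. Mixed-integer linear programming (MILP) models for the DARP differ in what a variable records. In a \emph{location-based} (LB) model, it records a trip between two locations. In an \emph{event-based} model, it also records who is on board.

\citet{GKPSS23,GKPSS25} joined event-based routing variables to location-based time variables in their \emph{location-augmented-event-based} (LAEB) formulation. Their main theorem, Theorem~3 of the preprint, states that its linear programming (LP) bound is at least the LB bound on every instance and larger on some. This is the theorem we reprove. The preprint also contains an integrality claim, its Theorem~2, which the authors have declared false and removed from the journal version.

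\subsection{Related Work}
The LB model considered here is due to \citet{RCL07}, and the event-based graph to \citet{GKS22}. The closest earlier work, and the only proof of the theorem that we have seen, is in the electronic companion of \citet{GKPSS23}; our comparisons refer to that version. Its first step aggregates event arcs by location, follows the flow from a pick-up to the corresponding delivery, and assigns to each location its average load. We retain these three ideas. The load constraints are then verified in terms of event tuples, by two auxiliary estimates that are merged in a longer chain of inequalities. Two more steps establish strictness by evaluating the load constraints of an example arc by arc and supplying a cost matrix.

\citet{GS26} use the arcs on which a given request is on board to derive ride-time inequalities. In the proof of their Proposition~2, they also note that these arcs carry a unit flow.

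Flow arguments of this kind have a long history in routing. \citet{HS09} model a pick-up and delivery problem with one commodity per request, and \citet{LS16} derive inequalities from that model by projection. For the traveling salesman problem, it is classical that the single-commodity flow model of \citet{GG78} dominates the model of \citet{MTZ60}; see the survey of \citet{OAL09}. Our treatment of the load constraints adapts this comparison. None of these results is needed as an input to our proof.

\subsection{Our Contribution}
We pass from events to flows between locations once, at the start of the proof, and argue with these flows afterwards.
\begin{itemize}
\item The load constraints, which take up most of the earlier proof, follow by bounding the load on the other arcs that leave a location. This needs no auxiliary estimates and no distinction between pick-ups and deliveries.
\item Strictness follows by averaging two arc-disjoint tours, for which all load constraints are checked at once. The conclusion is also stronger, since the ratio of the two bounds is unbounded.
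\end{itemize}
Section~\ref{sec:models} defines the models, Section~\ref{sec:theory} states and discusses the theorem, and Section~\ref{sec:con} concludes. The proof is in electronic companion~\ref{app:proof}. For completeness, electronic companion~\ref{app:ex} gives a counterexample to the withdrawn integrality claim.

\section{MILP Formulations}\label{sec:models}
There are $K$ vehicles of capacity $Q$ and a set $R=\{1,\dots,n\}$ of requests. Request $r$ asks for $q_r\ge1$ seats from $r^+$ to $r^-$, with service time $s_{r^+}=s_{r^-}=s_r$ and ride time at most $L_r$. We write $q(U)=\sum_{r\in U}q_r$ for $U\subseteq R$. Let $P=\{r^+:r\in R\}$, $D=\{r^-:r\in R\}$, and $\bar J=P\cup D\cup\{0^+,0^-\}$, where $0^+$ and $0^-$ are the start and end copies of the depot and have service time $0$. The change of load at a location is
\[
d_{r^+}=q_r,\qquad d_{r^-}=-q_r,\qquad d_{0^+}=d_{0^-}=0 .
\]
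Costs $\bar c_{ij}$ and travel times $\bar t_{ij}$ are non-negative and obey the triangle inequality. Service at $j\in\bar J$ must start in the window $[e_j,\ell_j]$. All models use the same constants $\bar M_{ij}\ge \ell_i+s_i+\bar t_{ij}-e_j$. Sums over $i,j,k$ range over $\bar J$ unless stated otherwise.

\subsection{Location-Based MILP Formulation}
The variables are the trips $\bar x_{ij}$, the service start times $\bar B_j$, and the departure loads $Q_j$. Let $\mathcal S$ consist of the sets $S\subseteq\bar J$ such that $0^+,r^-\in S$ and $0^-,r^+\notin S$ for some $r\in R$. The LB model is
\begin{subequations}
\begin{align}
\min\;&\sum_{i,j}\bar c_{ij}\bar x_{ij}\label{obj}\\
\text{s.t.}\;&\sum_k\bar x_{kj}=\sum_k\bar x_{jk}=1&&\forall j\in P\cup D\label{deg}\\
&\sum_{i,j\in S}\bar x_{ij}\le|S|-2&&\forall S\in\mathcal S\label{prec}\\
&Q_i-(Q_j-d_j)\le Q(1-\bar x_{ij})&&\forall i,j\in\bar J\label{load}\\
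&0\le Q_j\le Q,\qquad 0\le Q_j-d_j\le Q&&\forall j\in\bar J\label{range}\\
&\sum_{j\in P}\bar x_{0^+j}\le K\label{fleet}\\
&\bar B_i+s_i+\bar t_{ij}-\bar B_j\le\bar M_{ij}(1-\bar x_{ij})&&\forall i,j\in\bar J\label{time}\\
&e_j\le\bar B_j\le\ell_j&&\forall j\in\bar J\label{window}\\
&\bar B_{r^-}-\bar B_{r^+}-s_r\le L_r&&\forall r\in R\label{ride}\\
&\bar x_{ij}\in\{0,1\}&&\forall i,j\in\bar J.
\end{align}
\end{subequations}

\subsection{Event-Based Graph}
An \emph{event} is either the depot event or a pair $(j,U)$, where $j\in\{r^+,r^-\}$ for some request $r$, $U\subseteq R\setminus\{r\}$, and $q(U\cup\{r\})\le Q$. \citet{GKS22} encode such a pair as a $Q$-tuple. An event determines the requests on board as follows.
\[
\begin{array}{c|cc}
\text{event}&\text{on arrival}&\text{on departure}\\\hline
(r^+,U)&U&U\cup\{r\}\\
(r^-,U)&U\cup\{r\}&U\\
\text{depot}&\emptyset&\emptyset
\end{array}
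\]
There is an arc $a=(v,w)$ if the departure set of $v$ equals the arrival set of $w$, except that there is no loop at the depot and no arc from location $r^-$ to location $r^+$. We denote the common set by $C_a$ and say that $a$ \emph{carries} the requests in $C_a$. Thus $q(C_a)\le Q$. Events and arcs that lie on no feasible tour may be deleted, as is done for incompatible pairs of requests. Let $(V,A)$ be the resulting graph.

\subsection{Location-Augmented-Event-Based MILP Formulation}
Let $A_{ij}$ be the set of arcs from events at $i$ to events at $j$. Here the depot event counts as $0^+$ when it is the tail of an arc and as $0^-$ when it is the head.\footnote{The preprint uses one symbol for the depot in the LAEB time constraints. Departure and return must be distinguished, as they are in \citet{GS26}, since otherwise no tour could have positive duration. The constraints \eqref{time} with $i=0^-$ or $j=0^+$ add nothing to the LAEB model: there $\bar x_{ij}=0$, and they follow from \eqref{window}.} With the abbreviation
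\begin{equation}\label{agg}
\bar x_{ij}=\sum_{a\in A_{ij}}x_a\qquad(i,j\in\bar J),
\end{equation}
the LAEB model minimizes \eqref{obj} subject to \eqref{fleet}--\eqref{ride} and
\begin{subequations}
\begin{align}
&\sum_{a\in\delta^{in}(v)}x_a=\sum_{a\in\delta^{out}(v)}x_a&&\forall v\in V\label{cons}\\
&\sum_k\bar x_{kr^+}=1&&\forall r\in R\label{pick}\\
&x_a\in\{0,1\}&&\forall a\in A,
\end{align}
\end{subequations}
where $\delta^{in}(v)$ and $\delta^{out}(v)$ are the sets of arcs entering and leaving $v$.

\section{Theoretical Analysis}\label{sec:theory}
The LP relaxations replace $\{0,1\}$ by $[0,1]$. We denote their optimal values by $Z^{rel}_{LB}$ and $Z^{rel}_{LAEB}$, with value $+\infty$ in case of infeasibility. The following statement contains Theorem~3 of \citet{GKPSS23}.

\begin{Theorem}\label{main}
Every instance satisfies $Z^{rel}_{LAEB}\ge Z^{rel}_{LB}$. Moreover, for every $n\ge3$ there is a feasible instance with $n$ single-passenger requests, $K=1$, and $Q=2$ such that
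\[
Z^{rel}_{LAEB}\ge n>2\ge Z^{rel}_{LB}.
\]
\end{Theorem}

Electronic companion~\ref{app:proof} contains the proof. We add three remarks.
\begin{itemize}
\item The first part is proved as an inclusion: \eqref{agg} turns every LP solution of the LAEB model into an LP solution of the LB model with the same service times. It therefore holds for every objective that depends only on $\bar x$ and $\bar B$.
\item The aggregated variant (ALAEB) of \citet{GKPSS23} requires $\bar x$, instead of $x$, to be binary. With the same time constraints it has the same LP relaxation, because the proof shows that $0\le\bar x\le1$ is implied. Hence the theorem covers this variant too.
\item The LAEB relaxation need not be integral, even if every time window is a single point (Example~\ref{ex}).
\end{itemize}

\section{Conclusion}\label{sec:con}
A fractional event-based solution contains one unit flow per request, and together these flows respect the capacity on every trip. This implies the degree, precedence, and load constraints of the LB model. It also forces enough vehicle flow into every set of locations to bring in the passengers bound for it. The LB load constraints do not force this, which is why the two bounds can be arbitrarily far apart.

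\appendix
\section*{Electronic Companions}

\section{Proof of Theorem~\ref{main}}\label{app:proof}
The first step proves the inequality, and the second constructs the instances.

\begin{enumerate}
\item Let $(x,\bar B)$ be an LP solution of the LAEB model, and define $\bar x$ by \eqref{agg}. The two models share the objective and \eqref{fleet}--\eqref{ride}. It remains to establish \eqref{deg}--\eqref{range} and $\bar x\le1$. Put
\[
f^r_{ij}=\sum_{a\in A_{ij}:\,r\in C_a}x_a,\qquad g=\sum_{r\in R}q_rf^r .
\]
Since $q(C_a)\le Q$ for every arc,
\begin{equation}\label{dom}
0\le f^r\le\bar x\qquad\text{and}\qquad0\le g\le Q\bar x .
\end{equation}

\emph{Each $f^r$ is a unit flow from $r^+$ to $r^-$.} Indeed, no arc at the depot carries $r$. At any other event located outside $\{r^+,r^-\}$, either all incident arcs carry $r$ or none does. By \eqref{cons}, $f^r$ is thus conserved outside $\{r^+,r^-\}$. At $r^+$, exactly the outgoing arcs carry $r$, so the net outflow there is $1$ by \eqref{cons} and \eqref{pick}. Hence the net inflow at $r^-$ is $1$.

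\emph{Degrees.} At $r^-$, exactly the incoming arcs carry $r$, so $\sum_k\bar x_{kr^-}=1$. With \eqref{cons} and \eqref{pick}, this gives \eqref{deg}. Every arc has an end in $P\cup D$, so $\bar x\le1$ follows.

\emph{Precedence.} Let $0^+,r^-\in S$ and $0^-,r^+\notin S$. Under $\bar x$, nothing enters $0^+$ and one unit enters each of the other $|S|-1$ locations of $S$. At least one unit of this total comes from outside $S$, because $f^r\le\bar x$ sends one unit from $r^+\notin S$ to $r^-\in S$. This is \eqref{prec}.

\emph{Loads.} Set $Q_j=\sum_kg_{jk}$. The net outflow of $g$ at $j$ is $d_j$, so $Q_j-d_j=\sum_kg_{kj}$. Both sums vanish at $0^\pm$, and elsewhere they lie in $[0,Q]$ by \eqref{dom} and \eqref{deg}. This is \eqref{range}. For $i\in P\cup D$ and $j\in\bar J$,
\[
Q_i-(Q_j-d_j)\;\le\;Q_i-g_{ij}\;=\;\sum_{k\ne j}g_{ik}\;\le\;Q\sum_{k\ne j}\bar x_{ik}\;=\;Q(1-\bar x_{ij}),
\]
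which is \eqref{load}. For $i=0^\pm$, \eqref{load} holds because $Q_i=0\le Q_j-d_j$ and $\bar x_{ij}\le1$. Therefore $Z^{rel}_{LAEB}\ge Z^{rel}_{LB}$.

\item Place the depot and all pick-ups at the point $0$ of the real line, and all deliveries at the point $1$. Costs and travel times are distances. Take $K=1$, $Q=2$, $q_r=s_r=1$, $L_r=4n$, and all windows equal to $[0,4n]$. Serving the requests one at a time takes time $4n$, so the instance is feasible.

In an LP solution of the LAEB model, $g$ sends at least $n$ units into $D$. By \eqref{dom}, $\bar x$ sends at least $n/2$ units into $D$, and by \eqref{deg} it sends equally many out. Each unit costs $1$ in either direction, so $Z^{rel}_{LAEB}\ge n$.

For the LB model, consider the tours
\begin{align*}
&0^+\to1^+\to\dots\to n^+\to1^-\to\dots\to n^-\to0^-,\\
&0^+\to n^+\to\dots\to1^+\to n^-\to\dots\to1^-\to0^-,
\end{align*}
started at time $0$ and driven without waiting. Each costs $2$ and ends at time $2n+2\le4n$. Each would be feasible with capacity $n$. By the first step, each therefore satisfies \eqref{deg}, \eqref{prec}, and \eqref{fleet}--\eqref{ride}, none of which involves the capacity. So does their average $(\bar x,\bar B)$.

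The tours share no arc, so $\bar x\le\frac12$. Set $Q_j=1$ for $j\in P$ and $Q_j=0$ otherwise. Then $Q_j$ and $Q_j-d_j$ lie in $\{0,1\}$, which gives \eqref{range} and
\[
Q_i-(Q_j-d_j)\le1\le2(1-\bar x_{ij})\qquad\forall i,j\in\bar J .
\]
This is \eqref{load}, and hence $Z^{rel}_{LB}\le2$.\hfill$\square$
\end{enumerate}

\section{Example with Fixed Service Times}\label{app:ex}
This section is not used in the proof of Theorem~\ref{main}. The withdrawn Theorem~2 of \citet{GKPSS23} assumes that $\ell_{r^-}-e_{r^+}-s_r\le L_r$ for all $r$, and that every pair $i,j\in\bar J$ satisfies either $\ell_i+s_i+\bar t_{ij}\le e_j$ or $e_i+s_i+\bar t_{ij}>\ell_j$. It asserts that the LAEB relaxation is integral once the arcs belonging to pairs of the second kind are deleted.

\begin{Example}\label{ex}\upshape
Take the instance of electronic companion~\ref{app:proof} with $n=3$, but let $K=2$. Shrink the windows at $0^+$, $r^+$, $r^-$, and $0^-$ to the single times $0$, $r$, $r+4$, and $9$, respectively. Both assumptions hold, and $\bar B$ is fixed. For each of the three pairs $r<p$, the tour
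\[
0^+\to r^+\to p^+\to r^-\to p^-\to0^-
\]
is feasible and costs $2$. The second vehicle can serve the remaining request, so the instance is feasible.

Let $x$ give weight $\frac12$ to each of these three tours. It uses no deleted arc, and \eqref{cons}, \eqref{pick}, \eqref{fleet}, \eqref{window}, and \eqref{ride} hold. Let $m_{ij}$ be the left side of \eqref{time}. Then $m_{ij}\le\bar M_{ij}$, and $m_{ij}\le0$ whenever $\bar x_{ij}>0$. Hence
\[
m_{ij}\le m_{ij}(1-\bar x_{ij})\le\bar M_{ij}(1-\bar x_{ij}),
\]
so $x$ is an LP solution of cost $3$. As in the second step above, every LP solution sends at least $3/2$ units into $D$ and equally many out. An integer solution must send at least $2$ units each way and so costs at least $4$. Thus the relaxation is not integral.
\end{Example}

\end{document}
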